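# Computing Bicluster Significance under the Exact Degree-Preserving Null, to Within a Constant Number of Edges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bicluster is significant if its weight is unlikely in a random bipartite graph with the same degrees as the data. The relevant probabilities are too small for simulation, so they are usually computed as if edges were independent. We give a randomized polynomial-time algorithm for the exact degree-preserving model. It handles every degree sequence, arbitrary edge weights, and any fixed number of scores jointly. It has relative accuracy however small the probability, up to a shift of the thresholds by a constant number of edge weights, 16 for a single bicluster. For slowly varying functions of the scores, and for biclusters satisfying explicit degree and weight conditions, the shift disappears and we obtain a fully polynomial approximation scheme and a sampler. The proof rests on an approximate log-concavity inequality valid for all degree sequences, which we derive from a constrained necklace-splitting lemma.

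## INTRODUCTION

A biclustering method examines exponentially many submatrices of an expression matrix, and some will look striking by chance. Deciding which ones are real requires a null model that accounts for genes that respond often and for conditions that affect many genes.

Tanay, Sharan and Shamir (2002) represent the data as a bipartite graph and start from the uniform distribution on graphs with its degrees. They then keep only the edge probabilities, treat edges as independent, and use a normal approximation. Independence alone can change the exponent of a p-value. Take $n$ genes and $n$ conditions, all of degree $n/2$. A given $n/2\times n/2$ bicluster is complete with probability $2^{-n^2/4}$ under independence. In the exact model just one graph contains it, out of $2^{n^2-O(n\log n)}$.

The exact model is widely used under the name swap randomization (Gionis *et al.*, 2007), and it can be sampled in polynomial time (Jerrum *et al.*, 2004). Plain sampling, however, cannot resolve the exponentially small p-values that a correction for the search requires. Entropy estimates apply to general degrees, but lose a factor exponential in the number of vertices (Barvinok, 2010).

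The closest algorithmic work prescribes the degrees together with edge counts between vertex classes. Erdős *et al.* (2017) decide whether such a graph exists for two classes. Czabarka *et al.* (2017) do so for any fixed number of classes, and list sampling and counting as harder problems. Amanatidis and Kleer (2019) sample two-class instances under a stability hypothesis, which covers regular classes and certain sparse instances. They build on the mountain-climbing method of Bhatnagar *et al.* (2008) for matchings with a given number of red edges. We know of no earlier relative-error guarantee that covers arbitrary degrees and arbitrary weights.

Here we give such a guarantee. For a fixed number of scores, we estimate the probability of an event with error at most $\varepsilon$ times the probability of a constant-width neighborhood of it. The algorithm is importance sampling from exponentially tilted distributions, a classical device (Siegmund, 1976). The difficulty is to prove that some tilt reaches every possible value of the scores. This fails for perfect matchings of a general graph: a long even cycle has only two, and their scores can be far apart.

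We show that degree sequences admit no such gaps. Two graphs can be recombined, almost reversibly, into two graphs whose scores are close to the average. Recombination damages a few degrees. The damage cannot be ignored, because moving one unit of degree can change the number of graphs by an exponential factor. A topological argument lets us cut only at places where both new graphs can be repaired.

We first state the model and the main theorem. We then prove the splitting lemma and the log-concavity inequality, give the algorithm, and apply it to significance evaluation.

## THE EXACT NULL MODEL

Let $G=(U,V,E)$ be a bipartite graph on conditions $U$ and genes $V$, with degree function $d$. Put $P=|U||V|\ge2$. Let $\Omega$ be the set of bipartite graphs on $(U,V)$ with these degrees, viewed as edge sets. Probabilities refer to a uniform member of $\Omega$ unless stated otherwise.

A *score* is a function $X_i(M)=\sum_{e\in M}w_i(e)$ with rational weights $w_i:U\times V\to[0,1]$. We consider $K$ scores, and write $X=(X_1,\dots,X_K)$ and $w=(w_1,\dots,w_K)$. The norm $\|\cdot\|$ is the maximum norm, and $S^C$ is the set of points within distance $C$ of $S$.

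A positive, rational-valued, polynomial-time computable function $f$ on $\mathbb Q^K$ is *$c$-tame* if $f(x)\le P^cf(y)$ whenever $\|x-y\|\le1$. Here $c$ is a nonnegative integer.

PROBLEM 1 (NULL PROBABILITY). *Given $G$, $w$, a $c$-tame function $f$, and a set $S\subseteq\mathbb R^K$ listed as a finite union of closed, possibly unbounded, rational boxes, estimate*
$$I(S)=\mathbb E\big[f(X)\,\mathbf 1\{X\in S\}\big].$$

Throughout we use the constants
$$a=K(K+1),\qquad \rho=3a+1,\qquad \ell=\lceil\log_2(K+1)\rceil,\qquad C=2\rho\ell+2.$$
For $K=1$ we have $C=16$.

THEOREM 1. *Fix $K$ and $c$.*

*(a) A randomized algorithm, running in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$, returns a number $q$ that with probability at least $1-\delta$ satisfies*
$$I(S)\le q\le I(S)+\varepsilon I(S^C).$$

*(b) Given $J$ with $0<I(S^C)\le J\,I(S)$, one can sample $M\in\Omega$ with probability proportional to $f(X(M))\mathbf 1\{X(M)\in S\}$, within total variation distance $\varepsilon$, in time polynomial in the input size, $J$ and $1/\varepsilon$.*

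Taking $f=1$ gives probabilities. Taking $S=\mathbb R^K$ gives a fully polynomial randomized approximation scheme (FPRAS) for $\mathbb Ef(X)$, and a sampler, with no further hypothesis.

## BALANCED NECKLACE SPLITTING

Let $Y$ be a disjoint union of oriented circles $Y_1,\dots,Y_R$, each divided into *steps* of unit length. Let $g:Y\to\mathbb R$ be continuous, and linear with nonzero slope on each step. A *region* is a finite union of arcs and whole circles. We ignore finite sets of points, and the *arcs of* a region are its maximal proper arcs.

The *flux* of a region $T$ at level $y$ is
$$\Phi_T(y)=\sum_{t\in T,\ g(t)=y}\operatorname{sgn}g'(t).$$
Apart from finitely many levels, which we also ignore,
$$\Phi_T(y)=\#\{\text{arc ends with }g>y\}-\#\{\text{arc starts with }g>y\}.\tag{1}$$
Call $T$ *balanced* if $\Phi_T=0$. Equivalently, $g$ takes the same multiset of values on the starts as on the ends. Whole circles are balanced, and so are complements of balanced regions.

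LEMMA 2. *Let $\gamma:Y\to[-1,1]^K$ be constant on each step. There are a balanced region $T$ and a set $D$ of at most $K$ indices such that:*

1. *$\big\|\int_T\gamma-\frac12\int_Y\gamma\big\|\le1$;*
2. *$T\cap Y_i$ has at most $K+1$ arcs for each $i\in D$;*
3. *in each run of consecutive indices outside $D$, either all circles lie in $T$ or all are disjoint from $T$.*

Without balance this follows from Hobby and Rice (1965). Splitting theorems of that kind were used by Grandoni *et al.* (2014) to patch matchings under several budgets. To impose balance on many circles while cutting only a few, we use a chain-level form of the Borsuk–Ulam argument (cf. Yang, 1954; Walker, 1983).

### Ladders

A *complex* is a finite chain complex over $\mathbb F_2$ with a basis of *cells*, in which the boundary of each 1-cell consists of two vertices. It carries a fixed-point-free involution $\nu$ on cells, which preserves dimension and commutes with $\partial$. The *faces* of a cell $\sigma$ are the cells of $\partial\sigma$.

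A *ladder of height $h$* is a sequence of chains $c_0,\dots,c_h$, with $c_j$ of dimension $j$, such that $c_0$ has an odd number of cells and
$$\partial c_j=(1+\nu)c_{j-1}\qquad(1\le j\le h).$$

LEMMA 3. *Let $\varphi_1,\dots,\varphi_k$ be real functions on cells with $\varphi_i(\nu\sigma)=-\varphi_i(\sigma)$, each changing by at most $\xi$ from a cell to any of its faces. A ladder of height $h\ge k$ yields a ladder of height $h-k$ whose cells are iterated faces of cells of the original ladder and satisfy $|\varphi_i|\le k\xi$ for all $i$.*

Proof: Give each cell the sign of $\varphi_1$, breaking ties so that $\sigma$ and $\nu\sigma$ get opposite signs. Let $\Pi$ be the projection onto positive cells, and put $\beta=\partial\Pi+\Pi\partial$. Then $\beta\sigma$ is the sum of the faces of $\sigma$ whose sign differs from that of $\sigma$. Hence $\beta$ commutes with $\nu$. Also $\partial\beta=\partial\Pi\partial=\beta\partial$.

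The chain $\partial\Pi c_1$ has an even number of cells, and $\Pi\partial c_1=\Pi(1+\nu)c_0$ has an odd number. So $\beta c_1,\dots,\beta c_h$ is a ladder of height $h-1$. Each of its cells is a face of a cell of the opposite sign, and therefore has $|\varphi_1|\le\xi$. Repeat with $\varphi_2,\dots,\varphi_k$. Each round increases the earlier bounds by at most $\xi$. ■

### One Circle

We use the mountain-climbing theorem (Whittaker, 1966; Goodman *et al.*, 1989). Let $g_1,g_2:[0,1]\to[0,1]$ be continuous and piecewise linear, with no constant piece, and let both fix $0$ and $1$. Then there are continuous $s_1,s_2:[0,1]\to[0,1]$, fixing $0$ and $1$, with $g_1\circ s_1=g_2\circ s_2$.

The distance between two regions is the length of their symmetric difference.

LEMMA 4. *On one circle, a balanced region with at most $K$ arcs can be deformed continuously into the empty region through balanced regions with at most $K+1$ arcs.*

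Proof: Match each arc end to a start with the same value of $g$, and glue the arcs accordingly into loops on which $g$ is continuous. A whole circle is already such a loop.

On one loop, move two points from a minimum of $g$ to a maximum, one along each side, keeping their values equal. Delete the part between them that contains the starting point. What remains of the loop has zero flux and shrinks continuously to nothing. It is a single arc of the loop, so on the original circle it has at most one more arc than the loop had. Treat the loops one at a time. ■

LEMMA 5. *For one circle and any $\xi>0$, there is a complex whose cells $\sigma$ are labeled by balanced regions $T(\sigma)$ with at most $K+1$ arcs, such that:*

1. *$T(\nu\sigma)$ is the complement of $T(\sigma)$;*
2. *the labels of a cell and any of its faces are at distance at most $\xi$;*
3. *there is a ladder of height $K$ whose 0-chain is a single vertex $o$ with $T(o)=\emptyset$.*

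Proof: Let $s$ be the length of the circle, and consider the sphere $\{z\in\mathbb R^{2K+1}:\sum_i|z_i|=s\}$. From a fixed base point, divide the circle into consecutive intervals of lengths $|z_0|,\dots,|z_{2K}|$. Let $T_z$ be the union of those with $z_i>0$. This region depends continuously on $z$, has at most $K$ arcs, and has complement $T_{-z}$.

For $j=1,\dots,K$ define
$$\varphi_j(z)=\int_{T_z}(g^j)'=\sum_{\text{ends}}g^j-\sum_{\text{starts}}g^j.$$
These functions are continuous and odd. On their common zero set $O$, Newton's identities show that the two multisets of values coincide, so $T_z$ is balanced.

Take a fine centrally symmetric subdivision of the natural triangulation of the sphere, with $\nu$ the antipodal map. The hemispheres $\{z_j\ge0,\ z_{j+1}=\dots=z_{2K}=0\}$ form a ladder of height $2K$. Evaluate the $\varphi_j$ at barycenters and apply Lemma 3. We obtain a ladder $b_0,\dots,b_K$. By compactness, its cells are arbitrarily close to $O$ when the subdivision is fine enough.

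Keep these cells, their antipodes, and all their iterated faces. Label each antipodal pair of cells by $T_z$ and $T_{-z}$ for a nearby $z\in O$. Properties 1 and 2 hold for a sufficiently fine subdivision.

Finally, add vertices $o$ and $\nu o$, labeled by the empty region and the whole circle. For each vertex of $b_0$, attach a finely subdivided path to $o$, labeled by the deformation of Lemma 4. Attach also a mirror path with complementary labels. Let $\omega$ be the sum of the unmirrored paths. Since $b_0$ has an odd number of vertices, $\partial\omega=b_0+o$. As $(1+\nu)^2=0$, the sequence
$$o,\quad b_1+(1+\nu)\omega,\quad b_2,\ \dots,\ b_K$$
is a ladder. ■

### Many Circles

Proof of Lemma 2: The case $R=0$ is trivial. Otherwise apply Lemma 5 to every circle with $\xi=1/K$. Form the tensor product of the complexes, with $\nu$ acting on all factors at once. Label a product cell by the union of the labels of its factors.

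If $(b_j)$ and $(b'_j)$ are ladders of height $K$ in two complexes, then $c_j=\sum_i b_i\otimes\nu^ib'_{j-i}$, for $0\le j\le K$, is a ladder in their product. Indeed,
$$\begin{aligned}\partial c_j&=\sum_{i<j}\big[(1+\nu)b_i\otimes\nu^{i+1}b'_{j-1-i}+b_i\otimes(1+\nu)b'_{j-1-i}\big]\\&=\sum_{i<j}\big[\nu b_i\otimes\nu^{i+1}b'_{j-1-i}+b_i\otimes\nu^ib'_{j-1-i}\big]=(1+\nu)c_{j-1}.\end{aligned}$$
Iterating over the circles gives the ladder
$$c_j=\sum_{j_1+\dots+j_R=j}\ \bigotimes_{i=1}^R\nu^{\,j_1+\dots+j_{i-1}}b^{(i)}_{j_i}\qquad(0\le j\le K).$$

For a cell in this sum let $D=\{i:j_i>0\}$, so $|D|\le K$. Every factor outside $D$ is $o$ or $\nu o$, and the choice is constant along each run. Passing to faces changes only factors in $D$. Thus all iterated faces have balanced labels satisfying properties 2 and 3 of Lemma 2.

Apply Lemma 3 to the $K$ coordinates of $\int_{T(\sigma)}\gamma-\frac12\int_Y\gamma$. The resulting ladder of height 0 contains a vertex, and its label satisfies property 1. ■

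## APPROXIMATE LOG-CONCAVITY

Let $Z_x$ be the number of $M\in\Omega$ with $X(M)=x$. Let $Z_x(r)$ be the number with $\|X(M)-x\|\le r$.

THEOREM 6. *For every degree sequence, any $K$ scores, and all $x,y\in\mathbb R^K$,*
$$Z_xZ_y\le(P+1)^{14a}\,Z_{(x+y)/2}(\rho)^2.$$

Proof: Take $M,M'\in\Omega$ with scores $x,y$, and put $H=M\triangle M'$. At each vertex $v$, the graph $H$ has equally many edges from $M$ and from $M'$, say $k_v$. A *pairing* $\pi$ matches these two sets of edges at every vertex. There are $\kappa(H)=\prod_vk_v!$ pairings. As in Cooper *et al.* (2007), we average over them. We map each triple $(M,M',\pi)$ to a pair $(N,N')$ of members of $\Omega$ with scores near $(x+y)/2$, and then count preimages.

*Cutting.* The pairing splits $H$ into closed alternating trails. Order the trails by their least edges, in a fixed order of $U\times V$. Each trail is a cyclic sequence of steps $u\to v\to u'$ with $u\ne u'$ in $U$, $(u,v)\in M$ and $(u',v)\in M'$.

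Regard the trails as circles. On a step put $\gamma=w(u',v)-w(u,v)$, so that $\int_Y\gamma=y-x$. Fix distinct numbers $g(u)\in[d(u),d(u)+1)$ for $u\in U$, and interpolate linearly along the steps.

Let $T$ be given by Lemma 2. It has at most $a$ arcs, so at most $2a$ steps are partly covered. Form $T^+$ by including each partly covered step on which $g$ increases and excluding each one on which $g$ decreases. Form $T^-$ by the opposite rule. Then
$$\Phi_{T^+}\ge0\ge\Phi_{T^-}.$$
Every step contains an interval on which $T^+$ agrees with $T$, so $T^+$ has at most $a$ arcs. The same holds for $T^-$. We identify $T^\pm$ with the sets of edges in their steps.

*Repairing.* Passing from $M$ to $M\triangle T^+$ preserves all gene degrees. Each arc takes one unit of degree from its start and gives one to its end. Cancel starts against ends at the same condition. By (1) and $\Phi_{T^+}\ge0$, sorting by $g$ matches each remaining surplus, at a condition $u$, with a deficit at a condition $u'$ such that $d(u)\ge d(u')$.

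Process these matches in turn. The current degree of $u$ exceeds that of $u'$, so some gene $v$ is adjacent to $u$ and not to $u'$. Replace $(u,v)$ by $(u',v)$. After at most $a$ replacements we obtain $N\in\Omega$.

In $M'\triangle T^-$ the starts gain degree and the ends lose it. Since $\Phi_{T^-}\le0$, the same procedure gives $N'\in\Omega$.

The splitting error is at most 1, rounding adds at most $2a$, and repair adds at most $a$. Thus $X(N)$ and $X(N')$ are both within $\rho$ of $(x+y)/2$.

*Counting.* Give each triple mass $1/\kappa(H)$, so that the total mass is $Z_xZ_y$. Fix $(N,N')$. For a triple mapped to it, put $M_1=M\triangle T^+$ and $M_1'=M'\triangle T^+$. We have $|M_1\triangle N|\le2a$. As $T^+$ and $T^-$ differ in at most $4a$ edges, also $|M_1'\triangle N'|\le6a$. So there are at most $(P+1)^{8a}$ choices of $(M_1,M_1')$. Each determines $H=M_1\triangle M_1'$.

Call a pair of $\pi$ *bad* if both its edges lie in $M_1$ or both lie in $M_1'$. This happens exactly when one of the two edges is in $T^+$ and the other is not. There are therefore at most $2a$ bad pairs, and at most $(P+1)^{4a}$ ways to choose them. At each vertex $v$, the remaining pairs form a bijection between two known sets of size at most $k_v$. They can be chosen in at most $\kappa(H)$ ways in all.

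Now the trails and their order are known. The set $T^+$ is determined by the bad pairs, the set $D$, and one bit for each trail in $D$ and for each run outside $D$. This leaves at most $(P+1)^K2^{2K+1}\le(P+1)^{2a}$ choices, and $T^+$ determines $M$ and $M'$. Hence the mass mapped to $(N,N')$ is at most $(P+1)^{14a}$. ■

## THE ALGORITHM

### Sharpness of the Chernoff Bound

Round every weight to the nearest multiple of $1/P$, obtaining $\tilde w$ and $\tilde X$. Then $\|X-\tilde X\|\le\frac12$, and $\tilde X$ takes values in the grid $\mathcal G=\{0,1/P,\dots,P\}^K$. In this section $Z_x$ and $Z_x(r)$ refer to $\tilde X$.

Put $\tau=\ln\big(|\mathcal G|(P+1)^{7a}\big)$. For fixed $K$ this is $O(\log P)$. We first pass from midpoints to averages, by a standard argument for approximate convexity (cf. Ng and Nikodem, 1993).

LEMMA 7. *Let $\alpha$ be a probability distribution on $\{y:Z_y>0\}$ with mean $\bar y$. Then*
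$$\ln Z_{\bar y}(2\rho\ell)\ge\sum_y\alpha_y\ln Z_y-2\ell\tau.$$

Proof: Maximizing the right side for a given mean is a linear program with $K+1$ equations. So we may assume that $\alpha$ has at most $K+1\le2^\ell$ support points.

Let $\Gamma=\{(y,h):Z_y>0,\ 0\le h\le\ln Z_y\}$. Let $\Delta$ denote distance to $\Gamma$ in the norm $\max(\|y\|/\rho,\,|h|/\tau)$. By Theorem 6 and the pigeonhole principle, the midpoint of two points of $\Gamma$ has $\Delta\le1$. Consequently, for all points $p,p'$,
$$\Delta\big(\tfrac{p+p'}2\big)\le\tfrac12\big(\Delta(p)+\Delta(p')\big)+1.$$

Suppose $\Delta\le t$ at both ends of a segment, and let $t^*$ be its maximum on the segment. A maximizing point is the midpoint of the nearer end and another point of the segment. Hence $t^*\le(t+t^*)/2+1$, that is, $t^*\le t+2$.

By induction, $\Delta\le2\ell$ on the convex hull of any $2^\ell$ points of $\Gamma$. Apply this to $(\bar y,\sum_y\alpha_y\ln Z_y)$. ■

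For $\lambda\in\mathbb R^K$ define
$$\mathcal Z(\lambda)=\sum_{M\in\Omega}e^{\lambda\cdot\tilde X(M)},\qquad\mu_\lambda(M)=\frac{e^{\lambda\cdot\tilde X(M)}}{\mathcal Z(\lambda)},\qquad\Psi(x,\lambda)=\mathcal Z(\lambda)e^{-\lambda\cdot x}.$$
Every $M$ with $\tilde X(M)=x$ has $\mu_\lambda(M)=1/\Psi(x,\lambda)$. In particular $Z_x\le\Psi(x,\lambda)$, which is the Chernoff bound.

Put $\Lambda=P+\ln|\mathcal G|+3$ and $\theta=1+1/(KP^2)$. Let $\mathcal L$ be the set of vectors whose coordinates are integer multiples of $P\ln\theta$ of absolute value at most $\Lambda+1$. For fixed $K$ this set has polynomial size. Write $\Psi^*(x)=\min_{\lambda\in\mathcal L}\Psi(x,\lambda)$, and put $Q=2|\mathcal G|e^{2\ell\tau}$, which is polynomial in $P$.

LEMMA 8. *For every $x\in\mathcal G$, either $\Psi^*(x)<1/10$ or $\Psi^*(x)\le Q\,Z_x(C-1)$.*

Proof: We have
$$\ln\Psi(x,\lambda)\le\ln|\mathcal G|+\max_{y:Z_y>0}\big[\ln Z_y+\lambda\cdot(y-x)\big].$$
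By the minimax theorem, the minimum of the last term over $\|\lambda\|_1\le\Lambda$ equals
$$\max_\alpha\Big[\sum_y\alpha_y\ln Z_y-\Lambda\|\bar y-x\|\Big],$$
with $\alpha$ and $\bar y$ as in Lemma 7. The spacing of $\mathcal L$ is at most $1/(KP)$. So rounding a minimizer to $\mathcal L$ multiplies $\Psi$ by at most $e^{1/2}<2$.

Take an optimal $\alpha$. If $\|\bar y-x\|>1$, then $Z_y\le2^P$ gives $\Psi^*(x)\le2e^{-3}<1/10$. Otherwise Lemma 7 gives $\Psi^*(x)\le QZ_{\bar y}(2\rho\ell)\le QZ_x(C-1)$. ■

### Sampling and Estimation

Jerrum, Sinclair and Vigoda (2004) give an FPRAS for the total weight of the perfect matchings of a bipartite graph with nonnegative rational edge weights. They also sample from the corresponding distribution in polynomial time, to any inverse-polynomial accuracy. We apply this through the gadget of Tutte (1954).

For $\lambda\in\mathcal L$, each number $t_e=e^{\lambda\cdot\tilde w(e)}$ is an integer power of $\theta$ of polynomial bit length. Replace every vertex by as many copies as its degree. For each pair $e=(u,v)$ add nodes $e_u,e_v$, joined with weight 1. Join $e_u$ to all copies of $u$ with weight $t_e$, and $e_v$ to all copies of $v$ with weight 1. This graph is bipartite. The pairs $e$ whose two nodes are not matched to each other form a member $M$ of $\Omega$. Each $M$ arises from $\prod_{v\in U\cup V}d(v)!$ perfect matchings, each of weight $e^{\lambda\cdot\tilde X(M)}$. So we can estimate $\mathcal Z(\lambda)$ and sample from $\mu_\lambda$.

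Put
$$F(M)=f(X(M))\mathbf 1\{X(M)\in S\},\qquad F_x=P^cf(x)\mathbf 1\{x\in S^{1/2}\}.$$
Then $F(M)\le F_x$ whenever $\tilde X(M)=x$. Figure 1 gives the algorithm, with an accuracy parameter $\eta\le1/3$.

> **NullProbability**$(G,w,f,S,\eta)$:
>
> 1. For all $\lambda\in\mathcal L$, compute an estimate $\hat{\mathcal Z}(\lambda)$ within a factor $1\pm\eta$.
> 2. For all $x\in\mathcal G$, let $\lambda_x$ minimize $\hat{\mathcal Z}(\lambda)e^{-\lambda\cdot x}$, and let $\hat\Psi_x$ be the minimum.
> 3. Discard $x$ if $\hat\Psi_x<1/2$ or $F_x=0$.
> 4. For each remaining $x$, sample from $\mu_{\lambda_x}$ to obtain $\hat m_x$ within $\pm\eta$ of the mean $m_x$ of $\mathbf 1\{\tilde X(M)=x\}F(M)/F_x$.
> 5. Output $q=\dfrac{1+\eta}{(1-\eta)\hat{\mathcal Z}(0)}\sum_x\hat\Psi_xF_x(\hat m_x+\eta)$.

Fig. 1. An algorithm for the null probability problem. Sums run over the points that are not discarded.

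Proof of Theorem 1: The variables in step 4 lie in $[0,1]$. Hence all estimates attain the stated accuracy with probability $1-\delta$, in time polynomial in the input size, $1/\eta$ and $\log(1/\delta)$. Assume that they do, and write $\Psi_x=\Psi(x,\lambda_x)$.

If $\hat\Psi_x<1/2$, then $Z_x\le\Psi_x<1$, so $Z_x=0$. Discarded points therefore contribute nothing, and
$$|\Omega|\,I(S)=\sum_x\Psi_xF_xm_x.\tag{2}$$

A remaining point has $\Psi^*(x)\ge3/8$ and $\Psi_x\le2\Psi^*(x)$. Lemma 8 then gives $\Psi_x\le2QZ_x(C-1)$. Every $M$ counted by $Z_x(C-1)$ has $\|X(M)-x\|\le C-\frac12$. Since $x\in S^{1/2}$, it follows that $X(M)\in S^C$, and tameness gives $f(x)\le P^{cC}f(X(M))$. Thus
$$\sum_x\Psi_xF_x\le Q'\,|\Omega|\,I(S^C),\qquad Q'=2Q|\mathcal G|P^{c(C+1)}.\tag{3}$$

Since $\mathcal Z(0)=|\Omega|$, equations (2) and (3) give
$$I(S)\le q\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\big(I(S)+2\eta Q'I(S^C)\big).$$
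Taking $\eta$ to be a small constant multiple of $\varepsilon/Q'$ proves (a).

For (b), choose a remaining $x$ with probability proportional to $\hat\Psi_xF_x$, and draw $M$ from $\mu_{\lambda_x}$. Accept with probability $\mathbf 1\{\tilde X(M)=x\}F(M)/F_x$. A trial outputs $M$ with probability proportional to $F(M)\hat\Psi_x/\Psi_x=(1\pm\eta)F(M)$, where $x=\tilde X(M)$. By (2) and (3), it succeeds with probability at least $1/(2Q'J)$. Run $O(Q'J\log(2/\varepsilon))$ trials and return the first success. It remains to make $\eta$, $\delta$ and the total error of the draws small multiples of $\varepsilon$. ■

## APPLICATIONS TO SIGNIFICANCE

### A Single Bicluster

In the scheme of Tanay *et al.* (2002), each pair in a bicluster $U'\times V'$ contributes a positive weight if it is an edge and a negative weight otherwise. These weights depend on the data only through the degrees, so they are the same for all members of $\Omega$. We take them as rational input. Let $b$ be the largest change in the bicluster's weight caused by flipping one pair.

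COROLLARY 9. *For every degree sequence, bicluster and threshold $W$, one can compute in randomized polynomial time a number $q$ that with probability at least $1-\delta$ satisfies*
$$\Pr[\text{weight}\ge W]\le q\le(1+\varepsilon)\Pr[\text{weight}\ge W-16b].$$

Proof: The weight is a constant plus $b$ times a score. Apply Theorem 1 with $K=1$ and $f=1$. ■

The shift depends on neither the size of the bicluster nor the degrees. To account for the search, multiply $q$ by $|U||V|\binom{|U|}{|U'|}\binom{|V|}{|V'|}$. The reciprocals of these factors sum to 1 over all nonempty biclusters. By the union bound, the product is a valid p-value however the bicluster was selected, up to the failure probability $\delta$.

### Accounting for Earlier Biclusters

A bicluster may be heavy only because it overlaps others that are already known. Hanhijärvi *et al.* (2009) proposed, for itemset frequencies, a null model that preserves the degrees and penalizes departures from earlier findings. For earlier biclusters with scores $X_1,\dots,X_k$, the corresponding model is
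$$\mu(M)\ \propto\ P^{-c\sum_{i\le k}\lceil|X_i(M)-X_i(G)|\rceil}.$$

COROLLARY 10. *For fixed $k$ and $c$, and every degree sequence, $\mu$ can be sampled approximately in polynomial time. Corollary 9 holds under $\mu$, with 16 replaced by the constant $C$ for $K=k+1$.*

Proof: The penalty is $ck$-tame. Theorem 1 with $S=\mathbb R^K$ gives the sampler and the normalizing constant. Apply the theorem again with $S$ the upper tail of the new score, and divide by a lower estimate of the normalizing constant. ■

### Removing the Shift

Let $\Delta_U$ and $\Delta_V$ be the maximum degrees on the two sides. For $A\subseteq U$ and $B\subseteq V$, say that $A\times B$ *has room* if $d(u)\ge|B|$ for all $u\in A$, $d(v)\ge|A|$ for all $v\in B$, and
$$|E|-\sum_{v\in A\cup B}d(v)>2\Delta_U\Delta_V.$$

COROLLARY 11. *Fix $k$ and $r$, and consider $k$ possibly overlapping biclusters inside a rectangle that has room. Each of the following events has an FPRAS for its probability. When the event is nonempty, it also has a polynomial-time almost uniform sampler.*

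1. *All $k$ scores reach given thresholds, where each score is supported on its bicluster and its nonzero weights are at least $1/r$.*
2. *All $k$ biclusters have exactly prescribed numbers of edges.*

Proof: We show that any pair $(u,v)\in A\times B$ can be flipped in any $M\in\Omega$, preserving degrees, by changing at most five further pairs, none in $A\times B$. More than $2\Delta_U\Delta_V$ edges of $M$ avoid $A\cup B$. So for any $u'\in U$ and $v'\in V$, one such edge $(u'',v'')$ has $(u'',v'),(u',v'')\notin M$.

To delete $(u,v)$, take $u'=u$ and $v'=v$, and replace $(u,v),(u'',v'')$ by $(u'',v),(u,v'')$. To add $(u,v)$, use the degree conditions to find edges $(u,v')$ and $(u',v)$ with $v'\notin B$ and $u'\notin A$. Replace them and $(u'',v'')$ by $(u,v),(u'',v'),(u',v'')$.

For event 1, we may assume that no threshold exceeds the total weight of its score, since otherwise the event is empty. If $X(M)\in S^C$, adding at most $\lceil Cr\rceil$ pairs per score moves $M$ into the event.

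For event 2, group the pairs of $A\times B$ by the set of biclusters containing them. Use the at most $2^k$ group counts as scores. Let $S$ be the set of integer vectors, between zero and the group sizes, that give the prescribed totals. Again a bounded number of flips moves any $M$ with $X(M)\in S^C$ into the event.

In both cases boundedly many pairs change, so the map is $P^{O(1)}$-to-one. Hence $\Pr[X\in S^C]\le P^{O(1)}\Pr[X\in S]$, and Theorem 1 applies. ■

## DISCUSSION

We have shown that the joint law of any fixed number of scores under the exact degree-preserving null can be computed at constant resolution, arbitrarily far into its tails. The polynomial running time has high degree, and we make no claim of practical speed.

Theorem 6 also holds for simple graphs with given degrees, with $P$ the number of vertex pairs. Every second vertex of an alternating trail plays the role of a condition. In a repair the current degrees of $u$ and $u'$ differ by at least two, so a suitable third vertex exists. Tutte's gadget is then not bipartite. Theorem 1 extends to this setting given the FPRAS for perfect matchings in general graphs announced by OpenAI (2026).

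Some questions remain. Removing the shift altogether would give an FPRAS for perfect matchings with a prescribed number of red edges in any bipartite graph. To see this, take all degrees equal to one, and use the indicators of allowed edges and of red edges as two scores. We know of no such scheme. Our correction for the search is a union bound, and we do not compute the law of the maximum weight over all biclusters. Finally, we do not treat the signed model in which up-degrees and down-degrees are preserved separately.
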